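# No Prior Makes Bayesian Classifiers Large Margin Hyperplanes on All Large Margin Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian classifier can be read as a hyperplane in the Hilbert space defined by its prior. Cristianini, Shawe-Taylor and Sykacek proposed to explain its performance through the effective VC dimension of this hyperplane, its squared norm divided by its squared margin. We determine how small this quantity can be made on problems separable with a small margin γ in high dimension, using their likelihood, which decays exponentially with the number of mistakes. Allow a small mean slack ε and a large sample size ℓ. For every prior and every temperature fixed before the data are seen, some such problem gives effective dimension at least $\min\{\ell,\epsilon^{-c/\gamma^2}\}$ with probability at least 1/3. The exponent is optimal up to the constant c. It is attained by a prior whose Hilbert space contains a separating hyperplane of effective dimension only $O(1/\gamma^2)$. We also treat temperatures tuned in hindsight. Without slack, margin 1/20 already forces effective dimension at least ℓ. With slack at most a fixed power of γ, the lower bound is $\min\{\ell,e^{c/\gamma^2}\}$.

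## 1 Introduction

Support Vector Machines, Adaboost and Bayesian classifiers all predict by thresholding a linear function of many features. Cristianini, Shawe-Taylor and Sykacek [2] argued that the resemblance extends to the reason why they generalize. They regarded the posterior density as a weight vector and computed the effective VC dimension that enters the margin bounds of [13]. For an uninformative prior and ℓ examples they found a value of about eℓ, and they showed that tilting the prior slightly towards the target reduces it.

Such a benign prior depends on the target. The natural way to strengthen the result would be to find one prior that is benign for a whole class of problems. The first class to try is the one for which Support Vector Machines were designed: distributions on the unit ball that are separable with margin γ. There a Support Vector Machine has effective dimension $O(1/\gamma^2)$.

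In this paper we show that in high dimension no prior comes close. We keep the likelihood of [2], and allow any architecture, any prior, and a mean slack ε. For small γ and ε, a fixed temperature and a large sample, the best effective dimension that can be guaranteed is
$$\epsilon^{-\Theta(1/\gamma^2)}.$$
For sample sizes between an absolute constant and a quantity of this order, not even a value below ℓ can be guaranteed. We then let the temperature be chosen after seeing the sample. The lower bound remains exponential in $1/\gamma^2$ when the slack is polynomially small in γ. Without slack, which is the setting of [2], the uninformative prior turns out to be nearly the best possible for small γ.

Several earlier negative results are related. Minka [10] observed that a posterior tends to select hypotheses rather than combine them, and Grünwald and Langford [5] constructed a prior under which Bayesian classification is inconsistent. Long and Servedio [9] showed that the linear mean classifier, a relative of the high temperature Bayesian vote, can fail on separable data. These results concern particular priors or features.

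Among results that hold for all feature maps, Ben-David, Eiron and Simon [1] treat classes with no large margin embedding, and Daniely, Linial and Shalev-Shwartz [4] treat noisy data. In our problems a large margin separator exists, and the obstacle is Bayes' rule itself.

The closest lower bound we know for separable data is due to Dagan and Feldman [3]. They prove that learning from non-adaptive statistical queries has complexity at least $\exp(\gamma^{-2/5+o(1)})$. This is relevant because a posterior of small norm can be approximated by querying the errors of hypotheses drawn from the prior. Their bound covers more algorithms. For Bayesian classifiers we obtain the exact power of γ, which is 2 rather than 2/5, together with the dependence on ε.

## 2 Bayesian Classifiers and their Effective Dimension

Inputs lie in the unit ball of $\mathbb R^d$ and labels in $\{-1,1\}$. A *prior* P is the law of a random $\{-1,1\}$-valued function f on the ball, jointly measurable in the input and the randomness. Nothing else is assumed about it. The letters c and K denote positive absolute constants, whose values may change from line to line.

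Let S be a sample of ℓ examples $(x_i,y_i)$, and let r(f) be the number of mistakes of f on S. At *inverse temperature* σ > 0, the posterior Q has density
$$a(f)=\frac{e^{-\sigma r(f)}}{E_Pe^{-\sigma r}}\ \propto\ \exp\Big(\frac\sigma2\sum_i y_if(x_i)\Big)$$
with respect to P. The Bayesian classifier is the sign of $F(x)=E_Qf(x)$. This is the inner product in $L^2(P)$ of a with the unit vector $f\mapsto f(x)$. We write $\|a\|$ for the norm in that space and put $\beta=\sigma\ell/2$.

**Definition 2.1** *Let $0\le\epsilon\le1/2$. A number θ > 0 is an* ε-margin *if*
$$\frac1\ell\sum_i\big(1-y_iF(x_i)/\theta\big)_+\le\epsilon .$$
*The* effective dimension *$g_\epsilon$ is the infimum of $\|a\|^2/\theta^2$ over all ε-margins, or infinity if there is none.*

The quantity studied in [2] is $g_0$. Allowing slack, as in soft margin bounds [14], can only decrease it. Margin bounds are trivial once the effective dimension reaches ℓ.

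We will use two simple facts throughout. For an ε-margin θ and any subsample S′,
$$\sum_{i\in S'}y_iF(x_i)\ge\theta\,(|S'|-\epsilon\ell).\tag{1}$$
In particular θ ≤ 2. For any set A of hypotheses, the Cauchy–Schwarz inequality gives
$$Q(A)^2\le\|a\|^2P(A).\tag{2}$$
In particular $\|a\|\ge1$. So either a small margin or a concentrated posterior makes $g_\epsilon$ large.

**Definition 2.2** *A sample or distribution is* γ-separable *if, for some unit vector w and some $|b|\le1$, all its examples satisfy $y(\langle w,x\rangle-b)\ge\gamma$.*

Our benchmark is the *perceptron prior*, $f(x)=\operatorname{sign}\langle\omega,(x,1)\rangle$ with ω standard Gaussian in $\mathbb R^{d+1}$. The second part below uses the shifted Gaussian of Langford and Shawe-Taylor [7].

**Proposition 2.3** *Consider the perceptron prior and any γ-separable sample.*

*(i) Some probability density in $L^2(P)$ has squared norm 2 and margin at least γ/π.*

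*(ii) For $0<\epsilon\le1/2$ and $\sigma=16\log(4/\epsilon)/(\epsilon\gamma^2\ell)$, the Bayesian classifier has $g_\epsilon\le(4/\epsilon)^{8/\gamma^2}$.*

**Proof:** Put $u=(w,-b)$ and $\tilde x=(x,1)$. Both have norm at most √2.

For (i), the density $1+\operatorname{sign}\langle\omega,u\rangle$ produces the vote $\frac2\pi\arcsin\big(\langle u,\tilde x\rangle/\|u\|\|\tilde x\|\big)$, whose margin is at least γ/π.

For (ii), let $t^2=4\gamma^{-2}\log(4/\epsilon)$, so that $\sigma\ell=4t^2/\epsilon$. Under $N(tu,I)$ each example is misclassified with probability at most $e^{-t^2\gamma^2/4}=\epsilon/4$, and the relative entropy to the prior is at most $t^2$. The Gibbs variational principle gives
$$\sigma E_Qr+\mathrm{KL}(Q\|P)=-\log E_Pe^{-\sigma r}\le2t^2.$$
Hence $\|a\|^2\le\sup a\le e^{2t^2}$. Also $\frac1\ell\sum_i(1-y_iF(x_i))=2E_Qr/\ell\le\epsilon$, so 1 is an ε-margin. ■

We will see that no change of prior closes the gap between (i) and (ii).

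## 3 A Lower Bound for Every Prior

In this section P and σ are fixed before the sample is drawn. They may depend on ℓ, γ and ε. We distinguish two cases: a cold posterior will be forced to have a large norm, and a hot posterior to have a small margin. It is convenient to work with two auxiliary parameters.

**Assumption 3.1** *The integer n is at least 200, and $0<\kappa\le\kappa_0$ for a sufficiently small absolute constant $\kappa_0$. With $G=\kappa^{-n/4}$, we have $\ell\ge G$ and $\epsilon\le\kappa^7$.*

### 3.1 A Cold Posterior

Let $e_1,\dots,e_N$ be orthonormal, let I be an n-element subset of $\{1,\dots,N\}$, and let $\lambda\in[0,1]^N$. Put $s_i=-1$ for $i\in I$ and $s_i=1$ otherwise. The *sparse problem* $D_{I,\lambda}$ draws a uniform index i. It then outputs $(e_i,s_i)$ with probability $\lambda_i$, and the origin with label 1 otherwise. It is $1/(2\sqrt n)$-separable.

Let $M_i$ count the draws of index i, and let $m_i$ count the copies of $e_i$. If λ is uniformly random then, given the $M_i$, the $m_i$ are independent and uniform on $\{0,\dots,M_i\}$. Define
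$$\chi_i(f)=\tfrac12\big(s_if(e_i)-f(0)\big)\in\{-1,0,1\}.$$
The likelihood of these examples is proportional to
$$\exp\Big(\frac\sigma2f(0)\sum_iM_i+\sigma\sum_im_i\chi_i(f)\Big).\tag{3}$$
If $J(f)=\{i:f(e_i)\ne f(0)\}$, then the support of χ(f) is $J(f)\triangle I$. The random counts will break ties between hypotheses, as in the isolation lemma of [11].

**Lemma 3.2** *Under Assumption 3.1, suppose that $\beta\ge2n/\kappa^4$ and $d\ge N=\lceil n/\kappa\rceil$. Then some sparse problem gives $g_\epsilon\ge G$ with probability at least 1/2.*

**Proof:** Let $A_I=\{f:|J(f)\triangle I|\le n/2\}$. Membership requires $|J(f)|\le3n/2$ and $|J(f)\cap I|\ge n/2$. For fixed f and uniformly random I, this has probability at most $2^n(3n/2N)^{n/2}$. We may therefore fix I with
$$P(A_I)\le(6\kappa)^{n/2}.$$

Draw λ uniformly. Call i *exceptional* if $\min\{m_i,M_i-m_i\}\le\kappa^2\ell/N$, or if one of $Q(\chi_i=1)$ and $Q(\chi_i=-1)$ lies in $[\kappa^2,1/2]$.

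Fix all the $M_j$, and the $m_j$ with $j\ne i$. By (3), increasing $m_i$ by one multiplies the posterior odds of $\chi_i=1$ by at least $e^\sigma$, and divides those of $\chi_i=-1$ by at least $e^\sigma$. So at most $4+2\kappa^2\ell/N+4\log(1/\kappa)/\sigma$ values of $m_i$ make i exceptional. Since $E[1/(M_i+1)]\le N/\ell$, the probability that i is exceptional is at most
$$\frac{4N}\ell+2\kappa^2+\frac{2N\log(1/\kappa)}\beta\le4\kappa^2 .$$
With probability at least 1/2 there are therefore at most $8\kappa^2N$ exceptional indices.

Suppose this happens, and that an ε-margin exists. The origin occurs more than $\kappa^2\ell/2>\epsilon\ell$ times, so F(0) > 0 by (1). Also by (1), at most $\epsilon N/\kappa^2\le\kappa^2N$ unexceptional indices have $s_iF(e_i)\le0$.

For each remaining index, both $\chi_i=1$ and $\chi_i=-1$ have posterior probability below 1/2, because each entails a mistake at a point where the vote is correct. Both probabilities are then below $\kappa^2$. Hence
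$$E_Q|J\triangle I|\le11\kappa^2N\le n/4,$$
so that $Q(A_I)\ge1/2$. By (2), $g_\epsilon\ge(6\kappa)^{-n/2}/16\ge G$. Finally, fix a λ for which this conclusion has probability at least 1/2. ■

### 3.2 Towards a Hot Posterior

For the hot case we place a light Gaussian cloud next to a heavy one with the opposite label. Unbalanced pairs of this kind were used against kernel methods in [4]. We will use a whole chain of them, in which each cloud is obtained from the previous one by revealing part of its noise.

The idea is that the light cloud can win its own vote only if hypotheses respond much more strongly to it than to its parent. Responses are bounded, so if this happens at every link of the chain, they must be exponentially small at its start.

To make this precise beyond first order in σ we need the Maurey–Pisier inequality, which we quote for the convex function $|t|^q$.

**Theorem 3.3** *[12, Theorem 2.2] Let Z and Z′ be independent standard Gaussian vectors in $\mathbb R^k$, let ψ be smooth and Lipschitz, and let $q\ge1$. Then*
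$$E|\psi(Z)-E\psi(Z)|^q\le(\pi/2)^q\,E|\langle\nabla\psi(Z),Z'\rangle|^q .$$

Let $Z_1,\dots,Z_{2n}$ be independent standard Gaussian vectors in $\mathbb R^k$, and put
$$\xi=(Z_1+\dots+Z_{2n})/\sqrt{8nk}.$$
Write $E_j$ for expectation given $Z_1,\dots,Z_j$. For a measurable $f:\mathbb R^k\to[-1,1]$ define
$$U_j=E_jf(\xi),\qquad\Delta_j=U_{j+1}-U_j,\qquad Y_j=U_j-\kappa\Delta_j .$$

**Lemma 3.4** *For n and κ as in Assumption 3.1, every such f and every $0\le\alpha\le\kappa n$ satisfy*
$$\sum_{j=0}^{n-1}\kappa^{j/3}\,E\big[U_{j+1}\sinh(\alpha Y_j)\big]\ge-\kappa^{n/4}.$$

**Proof:** We first show that, for $j<n$ and $2\le q\le p\le n$,
$$E_j|\Delta_j|^q\le(5q/p)^{q/2}\,E_j|U_{j+p}|^q.\tag{4}$$
Given $Z_1,\dots,Z_j$, we can write $U_{j+p}=H(Z_{j+1}+\sqrt{p-1}\,Z')$, with H bounded and Z′ an independent standard Gaussian vector. Then $U_{j+1}=\psi(Z_{j+1})$, where $\psi(z)=EH(z+\sqrt{p-1}\,Z')$. Differentiating the Gaussian density gives
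$$\nabla\psi=(p-1)^{-1/2}E[Z'H].$$
By Cauchy–Schwarz in each direction and then Jensen's inequality, $\|\nabla\psi\|^q\le(p-1)^{-q/2}E|H|^q$. The q-th absolute moment of a standard normal variable is at most $q^{q/2}$, and $\pi^2/(4(p-1))\le5/p$. So Theorem 3.3 gives (4).

Put $R=\kappa^{-1/3}$. For a sequence $V=(V_j)$ write
$$\hat EV=\sum_{j<n}R^{-j}EV_j,\qquad |V|_p=(\hat E|V|^p)^{1/p}.$$
Let $U^{+b}$ be the shifted sequence $(U_{j+b})$. Since $|U_j|\le1$ and $R\ge2$, for $1\le b\le n$ we have
$$|U^{+b}|_p^p\le R^b\big(|U|_p^p+2R^{-n}\big).\tag{5}$$
The sum in the lemma equals
$$\sum_{p=2,4,\dots}\frac{\alpha^{p-1}}{(p-1)!}\,\Gamma_p,\qquad\Gamma_p=\hat E\big[U^{+1}Y^{p-1}\big].$$
We show that each $\Gamma_p$ is nonnegative or contributes very little.

*Case 1: $p\le n$ and $|U|_p^p\ge2R^{-n}$.* By (5), $|U^{+p}|_p\le2R|U|_p$. So (4) and Hölder's inequality give, for $2\le q\le p$,
$$\big|\hat E[U^{p-q}\Delta^q]\big|\le(20R^2q/p)^{q/2}\,|U|_p^p .$$
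For q = 1 the left side vanishes, since $E_j\Delta_j=0$.

Let $\phi(t)=|U-t\Delta|_p/|U|_p$. This function is convex, and φ ≥ 1 by Jensen's inequality. Put $z=20e^2t^2R^2p$. The binomial expansion and the bound $\binom pq\le(ep/q)^q$ give
$$\phi(t)^p\le1+\sum_{q\ge2}(z/q)^{q/2}\le1+3(e^z-1)\le e^{3z}.$$
Here we bounded the term q = 2i by $z^i/i!$, and the term q = 2i+1 by $z^i/i!+z^{i+1}/(i+1)!$. Thus $\phi(t)\le\exp(450t^2R^2)$, a bound that does not depend on p. By convexity,
$$\phi'(\kappa)\le\frac{\phi(2\kappa)-1}\kappa\le\frac{\exp(1800\kappa^{4/3})-1}\kappa\le\frac12 .$$
Since $U^{+1}=Y+(1+\kappa)\Delta$, we conclude that
$$\Gamma_p=|U|_p^p\,\phi(\kappa)^{p-1}\big(\phi(\kappa)-(1+\kappa)\phi'(\kappa)\big)\ge0 .$$

*Case 2: $p\le n$ and $|U|_p^p<2R^{-n}$.* By (5), $|U^{+1}|_p^p\le4R^{1-n}$. As $Y=(1+\kappa)U-\kappa U^{+1}$, Hölder's inequality gives $|\Gamma_p|\le2^{p-1}\cdot4R^{1-n}$. These terms contribute at most $4R^{1-n}e^{2\alpha}$ in absolute value.

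*Case 3: $p>n$.* Here we use $|\Gamma_p|\le2^p$. These terms contribute at most $2\sum_{q\ge n}(2\alpha)^q/q!\le2(2e\kappa)^n$ in absolute value.

For small κ we have $4\kappa^{(n-1)/3}e^{2\kappa n}+2(2e\kappa)^n\le\kappa^{n/4}$, which completes the proof. ■

We also need to pass from a distribution to a sample. The usual error of order $\ell^{-1/2}$ would be too large for us. The next lemma avoids it, because that error has a favourable sign almost half of the time.

**Lemma 3.5** *Let D be a distribution and C a set of labelled examples. Let $\bar Q$ have density proportional to $\exp(\beta E_D[yf(x)])$ with respect to P, and put $\mu=E_{\bar Q}E_D[1_C\,yf(x)]$. If $\ell\ge K(1+\beta)^2$, then with probability at least 0.4,*
$$\frac1\ell\sum_{i:(x_i,y_i)\in C}y_iF(x_i)\le\mu+\frac{K(1+\beta)^2}\ell .$$

**Proof:** Let W(f) be β times the difference between the sample mean and the true mean of yf(x). Let W′(f) be the corresponding difference for $1_C\,yf(x)$, without the factor β. Put $B(f)=E_D[1_C\,yf(x)]-\mu$, so that $E_{\bar Q}B=0$. The left side minus μ equals
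$$\frac{E_{\bar Q}[(B+W')e^W]}{E_{\bar Q}e^W}=\frac{L_1+L_2}{E_{\bar Q}e^W},$$
where
$$L_1=E_{\bar Q}[W'+BW],\qquad L_2=E_{\bar Q}\big[W'W+(B+W')(e^W-1-W)\big].$$

For each f we have $|B+W'|\le2$ and $E|W'W|\le\beta/\ell$. Hoeffding's lemma gives $E(e^W-1-W)\le\beta^2/\ell$. By Markov's inequality, $|L_2|\le200(1+\beta)^2/\ell$ with probability at least 0.99.

The denominator is at least $\exp(E_{\bar Q}W)$. By Chebyshev's inequality, this is at least 1/2 with probability at least 0.99.

Finally, $L_1$ is a sum of ℓ independent centred terms, each bounded by $b=4(1+\beta)/\ell$. If its standard deviation is at least 20b, the Berry–Esseen theorem gives $\Pr[L_1\le0]\ge0.45$. Otherwise Chebyshev's inequality gives $\Pr[L_1\le40b]\ge3/4$. Intersecting the three events proves the lemma. ■

### 3.3 The Margin of a Hot Posterior

**Lemma 3.6** *Under Assumption 3.1, suppose that $\beta\le2n/\kappa^4$ and $d\ge Kn\log\ell$. Then there is a $1/(23\sqrt n)$-separable distribution for which, with probability at least 1/3, every ε-margin is at most $G^{-1/2}$. On this event $g_\epsilon\ge G$.*

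**Proof:** Take k = d − 1, and let $e_0$ be a unit vector orthogonal to $\mathbb R^k$. Extend every hypothesis by the value 1 outside the ball. Let $\nu_j$ be the law of ξ given $Z_1,\dots,Z_j$, and put $\tau=\kappa^5/2$. For j < n and s = ±1, let $D_{j,s}$ give

- weight (1+κ)τ to the cloud $\nu_j$, with label s;
- weight κτ to the cloud $\nu_{j+1}$, with label −s;
- the remaining weight to $e_0$, with label 1.

We first check separability. Call $(Z_1,\dots,Z_{j+1})$ *regular* if $\|Z_{j+1}\|^2\ge k/2$ and the centres of both clouds have norm at most 0.4. By the chi-squared tail bounds, regularity fails with probability at most $3e^{-ck}$.

In the regular case the two centres differ by at least $1/(4\sqrt n)$ in the direction $w=Z_{j+1}/\|Z_{j+1}\|$. Both clouds have variance at most 1/(4k) in each direction. Let v be the centre of $\nu_j$, and put $b=\langle w,v\rangle+1/(8\sqrt n)$. Outside a set of $D_{j,s}$-measure at most $2e^{-ck/n}\le1/(100\ell)$, examples lie in the unit ball and satisfy
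$$y\big(s(b-\langle w,x\rangle)+\langle e_0,x\rangle\big)\ge1/(16\sqrt n).$$
Conditioning on the complement of that set yields a $1/(23\sqrt n)$-separable distribution, and changes the law of the sample by at most 0.01 in total variation. We may therefore work with $D_{j,s}$ itself.

Let P′ be the prior reweighted by $\exp\big(\beta(1-\tau-2\kappa\tau)f(e_0)\big)$ and normalised. It does not depend on j, s or the $Z_i$. Put $\alpha=\beta\tau\le\kappa n$. Let C consist of the examples with label −s and $x\ne e_0$, that is, those from the light cloud. The number μ of Lemma 3.5 is
$$\mu_{j,s}=-s\kappa\tau\,\frac{E_{P'}[U_{j+1}e^{s\alpha Y_j}]}{E_{P'}[e^{s\alpha Y_j}]}.$$

Suppose that $\mu_{j,s}>\kappa^{n/4}$ for all j, both signs s and all regular choices. Multiply by the denominators and add the inequalities for the two signs. Since cosh ≥ 1 and κτ ≤ 1/4, every regular choice then satisfies
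$$E_{P'}[U_{j+1}\sinh(\alpha Y_j)]\le-4\kappa^{n/4}.$$
Now average over the $Z_i$, and sum over j with weights $\kappa^{j/3}$. The regular choices contribute at most $-3\kappa^{n/4}$. The others contribute at most $6e^{2\alpha-ck}\le1/\ell\le\kappa^{n/4}$. This contradicts Lemma 3.4 averaged over P′.

So some regular choice has $\mu_{j,s}\le\kappa^{n/4}$. With probability at least 0.99, its light cloud supplies at least $2\kappa^7\ell$ examples. By (1) and Lemma 3.5, with probability at least 0.39 every ε-margin satisfies
$$\kappa^7\theta\le\kappa^{n/4}+Kn^2\kappa^{-8}/\ell .$$
Hence $\theta\le Kn^2\kappa^{n/4-15}\le\kappa^{n/8}$, because n ≥ 200 and κ is small. ■

The two cases together give our main result.

**Theorem 3.7** *There are positive constants $c,K,\gamma_0,\epsilon_0,\ell_0$ with the following property. Let $0<\gamma\le\gamma_0$, $0<\epsilon\le\epsilon_0$, $\ell\ge\ell_0$ and $d\ge K\gamma^{-2}(\epsilon^{-1}+\log\ell)$. For every prior and every σ > 0, there is a γ-separable distribution such that, with probability at least 1/3 over ℓ independent examples,*
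$$g_\epsilon\ge\min\big\{\ell,\ \epsilon^{-c/\gamma^2}\big\}.$$

**Proof:** Put $n_*=\lfloor(23\gamma)^{-2}\rfloor$ and $\kappa_*=\epsilon^{1/7}$. Choose the constants so that $n_*\ge200$, $\kappa_*\le\kappa_0^2$ and $\ell_0\ge\kappa_0^{-50}$.

As n ranges over $200,\dots,n_*$ and κ over $[\kappa_*,\kappa_0]$, the number $G=\kappa^{-n/4}$ takes every value between $\kappa_0^{-50}$ and $\epsilon^{-n_*/28}$. Choose n and κ so that $G=\min\{\ell,\epsilon^{-n_*/28}\}$. Then Assumption 3.1 holds, and either Lemma 3.2 or Lemma 3.6 applies. ■

By Proposition 2.3(ii), only the constant in the exponent can be improved. In this sense no architecture does better in the worst case than a single perceptron with Gaussian weights.

## 4 Tuning the Temperature

The problem in Theorem 3.7 depends on σ, so one might hope to escape it by selecting σ from the data. In this section we construct problems that are hard at all temperatures simultaneously.

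### 4.1 All cold posteriors at once

A tuned temperature can create a tie between two patterns of predictions. We show that it is unlikely to create a tie between three, and that two are not enough.

**Lemma 4.1** *There is a constant $K_1$ such that, for every prior and $1\le n<N\le d$, some n-element set I has the following property. Let $\ell\ge K_1N^5$ and $\epsilon\le1/(K_1N^2)$. Consider a sample of size ℓ made of examples from $D_{I,\lambda}$, with λ uniform and given counts $M_i\ge\ell/(4N)$, together with any fixed further examples. With probability at least 0.95,*
$$g_\epsilon\ge\frac1{400}\binom Nn\qquad\text{for all }\sigma\ge K_1N^6/\ell .$$

**Proof:** Choose I with $P(\chi=0)=P(J=I)\le1/\binom Nn$. Except with probability at most $(N+1)(2\epsilon\ell+1)4N/\ell\le0.01$, each of $0,e_1,\dots,e_N$ occurs more than 2εℓ times. Assume this.

Suppose that at some $\sigma\ge K_1N^6/\ell$ an ε-margin θ has $\|a\|^2/\theta^2<\binom Nn/400$. Then $\theta\ge20\cdot2^{-N/2}$ and $\|a\|^2\le2^N$. By (1), each of the N+1 points has margin at least θ/2. By (2), $Q(\chi=0)\le\theta/20$.

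Put $\eta=8^{-N}$. The values of χ with posterior probability below η have total probability at most $2^{N+1}\eta\le\theta/20$. A nonzero value of χ determines f on the N+1 points, and entails a mistake on one of them. If at most two nonzero values had probability at least η, then the margin would be at most θ/10 at a point where the most probable nonzero value errs. So there are three such values.

These three values are not collinear. Indeed, three distinct collinear points of $\{-1,0,1\}^N$ take all three values in every coordinate that is not constant. The nonzero entries of a value of χ all equal −f(0), so the two end points would have entries of opposite signs. The constant coordinates would then vanish, and the middle point would be 0.

Next we move σ to a finite grid. Let T = 12N, and let $r_*$ be the least integer with $Q(r\le r_*)\ge\eta/4$. By (2),
$$P(r\le r_*)\ge2^{-N}\eta^2/16\ge4e^{-T}/\eta .$$
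If σ > T, the posteriors at σ and at T therefore both give mass at most η/4 to $\{r>r_*\}$. They also both give mass at most η/4 to $\{r<r_*\}$, since this mass increases with σ. They agree conditionally on $r=r_*$, so they are within η/2 in total variation. If σ ≤ T, we round it up to a multiple of 1/ℓ, which changes probabilities by a factor of at most e.

In both cases there is an integer k with $K_1N^6\le k\le T\ell$ such that, at σ = k/ℓ, three non-collinear values of χ each have probability at least $e^{-T}$. Their projections $v_1,v_2,v_3$ onto some pair of coordinates i, j are still not collinear.

Fix k, i, j, the three projections and all the other counts. By (3), the integers $\langle v_1-v_3,(m_i,m_j)\rangle$ and $\langle v_2-v_3,(m_i,m_j)\rangle$ must lie in fixed intervals of length 2T/σ. These two integers determine $(m_i,m_j)$, so this has probability at most $(1+2T\ell/k)^2(4N/\ell)^2$. Summing over k, i, j and the projections gives at most
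$$KN^4\Big(\frac T\ell+\frac{T^2}{K_1N^6}\Big),$$
which is below 0.04 when $K_1$ is large. ■

### 4.2 Hard margins

**Theorem 4.2** *Let $\gamma=1/\sqrt{8n}$ for an integer $n\ge50$. Let ℓ be sufficiently large in terms of n, and let $d\ge\ell$. For every prior there is a γ-separable distribution on $\{0,e_1,\dots,e_d\}$ such that, with probability at least 3/4,*
$$g_0\ge\ell^{\,2-400\gamma^2}\qquad\text{for all }\sigma>0 .$$
*In particular, for γ = 1/20 the effective dimension is at least ℓ at every temperature.*

**Proof:** Let $N=\lceil n\ell^{3/n}\rceil$, so that $\binom Nn\ge\ell^3$. Give each of the *rare* points $e_{N+1},\dots,e_{2N}$ probability $(\log\ell)/\ell$. Label a uniformly random n-element set I′ of them −1, and the others 1. Give the remaining weight to $D_{I,\lambda}$, with I as in Lemma 4.1 and λ uniform. The resulting distribution is γ-separable.

With probability tending to one, every rare point occurs, there are at most $2N\log\ell$ rare examples, and all $M_i\ge\ell/(4N)$. Lemma 4.1 then deals with $\sigma\ge K_1N^6/\ell$.

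For smaller σ, let F′ be the vote computed without the rare examples. At each point, F′ has the sign of a polynomial in $e^{-\sigma}$ of degree at most ℓ. As σ varies, the set of rare points where F′ < 0 therefore takes at most 2Nℓ+1 values. These sets are independent of I′, so with probability tending to one I′ is none of them. Then for every σ some rare example has margin at most 0 under F′.

Restoring the rare examples changes the vote by at most
$$e^{2\sigma N\log\ell}-1\le KN^7(\log\ell)/\ell .$$
So $g_0\ge c\,\ell^2/(N^{14}\log^2\ell)\ge\ell^{2-50/n}$ for large ℓ. It remains to fix λ and I′ by averaging. ■

This is close to the truth. Take the uninformative prior on the same finite set of inputs, under which the values of f are independent fair signs, and let σ = 2/ℓ. In a consistently labelled sample, a point occurring m times has margin tanh(m/ℓ), and
$$\|a\|^2=\prod\big(1+\tanh^2(m/\ell)\big)\le e,$$
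where the product runs over the distinct points. So $g_0\le5\ell^2$ always. (The value eℓ of [2] is for samples without repetitions.) Knowing that the problem is γ-separable thus saves at most $400\gamma^2$ in the exponent.

### 4.3 Soft margins

The previous proof rests on a few rare examples, which slack would absorb. To allow slack we return to nested clouds, now arranged in a tree. We test several levels of the tree at once, so that no temperature suits them all.

**Theorem 4.3** *There are positive constants $c,\gamma_0,\ell_0$ with the following property. Let $0<\gamma\le\gamma_0$, $0\le\epsilon\le\gamma^{64}$ and $\ell\ge\ell_0$, and let d be sufficiently large in terms of ℓ. For every prior there is a γ-separable distribution such that, with probability at least 3/4,*
$$g_\epsilon\ge\min\big\{\ell,\ e^{c/\gamma^2}\big\}\qquad\text{for all }\sigma>0 .$$

**Proof:** For large n, $\ell\ge2^{n-1}$ and $\epsilon\le n^{-32}$, we construct a $c_1/\sqrt n$-separable problem with $g_\epsilon\ge2^n$, where $c_1\le1$ is a constant. The theorem follows on taking $n=\min\{\lceil\log_2\ell\rceil,\lfloor c_1^2/\gamma^2\rfloor\}$. Put
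$$N=4n,\qquad h=\lceil4n/\log n\rceil,\qquad t=\lceil7\log_2n\rceil .$$

*The tree.* Take a complete tree of depth h with very large branching. Attach orthonormal vectors $e_u$ to its non-root nodes, orthogonal to $e_1,\dots,e_N$. Identify each leaf with the input $h^{-1/2}\sum e_u$, summed along its path.

We prune from the leaves upwards, keeping L children of each node, and define vectors $A_u$ in the unit ball of $L^2(P)$. For a leaf x let $A_x(f)=f(x)$. At an internal node u, Ramsey's theorem provides L children whose vectors have pairwise inner products in one interval of length 1/L. Keep these children, and let $A_u$ be the mean of their vectors. (Ramsey's theorem is used against arbitrary priors in a different way in [8].) Thus $A_u(f)$ is the mean of f over the *cloud* of u, the uniform distribution on the remaining leaves below u.

The Gram matrix of the kept children is a constant matrix plus a matrix of operator norm at most 3. Centring removes the constant part. So for a uniformly random child u′ of u and any fixed $\psi\in L^2(P)$,
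$$E\langle A_{u'}-A_u,\psi\rangle^2\le3\|\psi\|^2/L.\tag{6}$$

*The distribution.* Draw t independent uniform paths $u_0,\dots,u_h$ from the root. On each, draw an independent uniform level j < h, call $u_j$ its parent node, and *mark* $u_{j+1}$. Label a leaf −1 if its path contains a marked node, and 1 otherwise.

Give weight $n^{-30}$ to the cloud of the root and to that of each parent node. Give weight $n^{-31}$ to the cloud of each marked node. Give the rest to $D_{I,\lambda}$, with I as in Lemma 4.1 and λ uniform.

The vector $\sum_{i\in I}e_i+\sqrt h\sum_{u\text{ marked}}e_u$ has inner product 0 with the positive inputs and at least 1 with the negative ones. Its squared norm is at most $n+th\le Kn$, which gives the required separability.

Except with probability O(1/n), each cloud supplies its expected number of examples to within a factor 2, and all $M_i\ge\ell/(4N)$. Except with probability tℓ/L, all examples from the root and parent clouds are positive; below, $y_i$ denotes the label 1 for these clouds and −1 for the marked ones. Since $\binom Nn\ge4^n$, Lemma 4.1 deals with $\sigma\ge\sigma_0=K_1N^6/\ell$. From now on $\sigma\le\sigma_0$.

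Condition on the sparse examples, and on the number of examples from each cloud. These are independent of the paths and levels. Let $P_\sigma$ be the posterior given the sparse examples alone, with expectation $E_\sigma$ and norm $\|\cdot\|_\sigma$. The multiples of 1/ℓ in $[0,\sigma_0]$ form a grid of $O(n^6)$ points, and every $P_\sigma$ is within a factor e of one on the grid.

We write o(1) for quantities that tend to zero in probability as L → ∞ with n and ℓ fixed, uniformly in σ and in the prior. Let u′ be a uniform descendant of u at a given depth, and let $\psi_\sigma(f)$ not depend on this choice. Suppose that $\psi_\sigma$ is bounded and Lipschitz in σ, with constants depending only on n and ℓ. Then
$$E_\sigma[(A_{u'}-A_u)\psi_\sigma]=o(1).\tag{7}$$
To see this, apply (6) to $\psi_\sigma\,dP_\sigma/dP$, at each step from u to u′ and at each point of a fine net of values of σ.

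*A level of slow growth.* Along a path put $X_j=A_{u_j}-A_{u_0}$ and $\Delta_j=X_{j+1}-X_j$, and let
$$b_j=2^{-n}+\sum_{i<j}\|\Delta_i\|_\sigma^2 .$$
By (7), $b_j=2^{-n}+\|X_j\|_\sigma^2+o(1)$. The $b_j$ increase and $b_h/b_0\le1+4h2^n\le e^n$. So at most h/2 levels have $b_{j+1}>\sqrt n\,b_j$.

The probability that all t chosen levels are of this kind, for some σ on the grid, is $O(n^62^{-t})=O(1/n)$. Outside this event, for every σ some path has $b_{j+1}\le e^2\sqrt n\,b_j$ at its chosen level. Writing $X=X_j$ and $\Delta=\Delta_j$ for that path, we obtain
$$\|X+\Delta\|_\sigma\|\Delta\|_\sigma\le e^2\sqrt n\,\big(\|X\|_\sigma^2+2^{-n}\big)+o(1).\tag{8}$$

*The vote at that level.* For an example i from the tree, let $A_{(i)}$ be the vector of the cloud that supplied it. Put $V=\frac\sigma2\sum y_iA_{(i)}$, summed over these examples, and let $Q^*$ be proportional to $e^VP_\sigma$. We can write
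$$V=V_0+\alpha X-\alpha'\Delta ,$$
where $V_0$ does not depend on the path under consideration, $0\le\alpha\le1$ and $0\le\alpha'\le K\alpha/n$. Each of the three terms is at most 1 in absolute value.

By (7), $E_\sigma[Xe^{V_0}]$ and $E_\sigma[\Delta e^{V_0+\alpha X}]$ are o(1), simultaneously for all t paths. Hence, using (8) and taking n large,
$$\begin{aligned}E_\sigma[(X+\Delta)e^V]&=E_\sigma[Xe^{V_0}(e^{\alpha X}-1)]+E_\sigma[(X+\Delta)e^{V_0+\alpha X}(e^{-\alpha'\Delta}-1)]+o(1)\\&\ge c\alpha\|X\|_\sigma^2-K\alpha n^{-1/2}\big(\|X\|_\sigma^2+2^{-n}\big)-o(1)\\&\ge-2^{-n}-o(1).\end{aligned}$$
So $E_{Q^*}[A_{u_0}-A_{u_{j+1}}]\le K2^{-n}+o(1)$. By (7) again, $E_{Q^*}f(x_i)=E_{Q^*}A_{(i)}+o(1)$ for every example from the tree.

The true posterior is proportional to $e^WQ^*$, where $W=\frac\sigma2\sum y_i(f(x_i)-A_{(i)})$ and $|W|\le1$. Its vote therefore differs from that of $Q^*$ by at most $K\|W\|_\sigma$. For each f, the value of $W^2$ is largest at $\sigma=\sigma_0$, where its mean over the leaves drawn is $O(n^{-17}/\ell)$. Markov's inequality on the grid shows that, except with probability O(1/n), we have $\|W\|_\sigma^2\le n^{-10}/\ell$ for all σ.

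Take L large. Then for every σ, the mean of F over the examples from the root cloud exceeds its mean over the examples from some marked cloud by at most $2^{-n/2}$. Both groups contain more than 2εℓ examples, so by (1) this difference is at least θ for any ε-margin θ. Hence $g_\epsilon\ge2^n$.

The total probability of failure is $0.05+O(1/n)+o(1)$, which is at most 1/4. We fix λ, the paths and the levels by averaging. ■

## 5 Conclusions

The Hilbert space description of Bayesian classifiers in [2] is exact, but it cannot give them the guarantee that a Support Vector Machine enjoys on separable data. For a likelihood exponential in the number of mistakes and a fixed temperature, the best worst-case effective dimension on high-dimensional γ-separable problems is $\epsilon^{-\Theta(1/\gamma^2)}$, for small γ and ε and large samples. A margin maximiser achieves $O(1/\gamma^2)$ in the Hilbert space of the perceptron prior.

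This does not say that Bayesian classifiers generalize badly. The bound of Langford, Seeger and Megiddo [6] replaces $\|a\|^2$ by the relative entropy, which is at most $\log\|a\|^2$. For the classifier of Proposition 2.3(ii) it is $O(\gamma^{-2}\log(1/\epsilon))$. Our results show that no choice of prior removes the exponential gap between these two explanations.

For a temperature tuned in hindsight, our exponential bound requires slack polynomially small in γ and very high input dimension, and its exponent lacks the factor log(1/ε). We do not know whether these restrictions are necessary. Other likelihoods also remain to be studied.
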